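# Inverse Parametric Optimization with Linear Constraints and Convex Polynomial Costs of Degree Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider parametric programs with linear constraints, a unique solution, and a polynomial cost that is convex on the constraint set, jointly in the decision variables and the parameter. For every $d\ge4$ we determine which functions on a compact semialgebraic set are linear images of the solution of such a program of degree at most $d$. They are the semialgebraic functions that are pointwise Hölder continuous with exponent $2/(d-1)$ and whose Puiseux exponents along analytic arcs have no prime $\ell\ge d$ in their denominators. Polynomial costs of unrestricted degree therefore generate exactly the continuous semialgebraic functions, and no fixed degree generates them all. In particular, continuous piecewise polynomial hybrid dynamics on a compact semialgebraic domain can be modeled exactly by minimizing a quartic over a fixed polytope on which it is convex.

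## I. INTRODUCTION

A parametric program

$$\min_z\ J(z,p)\quad\text{s.t.}\quad (z,p)\in\Gamma \tag{1}$$

with exactly one minimizer $\hat f(p)$ for each parameter $p$ defines a *solution function* $\hat f$. If $\Gamma$ is a polyhedron and $J$ is convex and quadratic, then $\hat f$ is continuous and piecewise affine (PWA). This fact underlies explicit model predictive control [2]. For the general theory see [3].

Inverse optimization asks which functions arise in this way. Baes, Diehl and Necoara [4] obtained every continuous control law from a convex program, whose data need not have a finite description. Hempel, Goulart and Lygeros [1] showed that every continuous PWA function equals $T\hat f$ for a matrix $T$ and a convex quadratic program, and derived complementarity models of PWA systems from this. A construction by convex liftings is given in [5].

For nonlinear functions, [1] treats differences of convex functions by placing both convex parts in the constraints. The resulting program is then as complicated as those parts. Jin et al. [6] prove approximation results for linear and quadratic programs, and reproduce polynomials by composing several programs. Henrion, Korda and Lasserre [7] write certain algebraic and piecewise polynomial functions as minimizers of polynomials, which are in general not convex.

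In this paper we keep the linear constraints of the quadratic case and let the degree $d$ of the cost grow. For every $d\ge4$ and every compact semialgebraic parameter set, we characterize the functions $T\hat f$ obtained from costs that are convex on $\Gamma$. To our knowledge no such characterization was known for any degree above two.

Besides semialgebraicity there are exactly two conditions. One is metric, and is related to error bounds for convex polynomials [8]. The other is arithmetic. On $[0,1]$, the function $p^{1025/1024}$ is generated by a quartic, whereas $p^{102/101}$ requires degree $102$, however many variables and constraints are used. Section II states the result and proves necessity, Section III proves sufficiency, and Section IV applies it to hybrid systems.

*Notation:* The Euclidean norm is $\|\cdot\|$. Absolute values, roots and inequalities of vectors are taken component-wise, and $\mathbf 1$ is a vector of ones. The letters $c$ and $C$ denote positive constants that may change from line to line. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities, and a function is semialgebraic if its graph is. An *algebraic set* is the set of real zeros of a family of polynomials. Standard facts about these notions are taken from [9].

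## II. EXTENDED INVERSE POLYNOMIAL OPTIMIZATION

We study the following form of the extended inverse problem of [1]. Throughout, $\Omega\subset\mathbb R^m$ is nonempty, compact and semialgebraic.

**Problem 1** (Extended inverse problem of degree $d$). Given $f:\Omega\to\mathbb R^n$, find a polyhedron $\Gamma\subseteq\mathbb R^{\hat n}\times\mathbb R^m$, a polynomial $J$ of total degree at most $d$ that is convex on $\Gamma$, and a matrix $T$, such that (1) has a unique solution $\hat f(p)$ and $f(p)=T\hat f(p)$ for all $p\in\Omega$.

If this is possible we say that $f$ is *generated in degree $d$*. The dimension $\hat n$ is free, and $J$ need not be convex outside $\Gamma$.

An *arc* is a curve $\gamma$ in $\mathbb R^m$ that is real analytic near $t=0$ and lies in $\Omega$ for small $t\ge0$. Let $f$ be scalar, continuous and semialgebraic, and let the polynomials $\Pi_i(p,y)$ describe its graph. Each fiber of the graph is a single point, so $f(p)$ is a root of some $\Pi_i(p,\cdot)$ that is not identically zero. By continuity and the Newton–Puiseux theorem, for small $t\ge0$ there is a convergent expansion

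$$f(\gamma(t))=\sum_{j\ge0}f_j\,t^{j/N}, \tag{2}$$

where $N$ is at most the largest degree of the $\Pi_i$.

We call a prime *ramified* for $f$ if, for some arc, it divides the reduced denominator of an exponent that occurs in (2). Only finitely many primes are ramified. For vector-valued $f$ we collect the ramified primes of all components.

**Theorem 1** (Solution functions of degree $d$). *Let $d\ge4$. A function $f:\Omega\to\mathbb R^n$ is generated in degree $d$ if and only if it is semialgebraic and satisfies both of the following.*

*(H) For each $q\in\Omega$ there is $L(q)<\infty$ such that*

$$\|f(p)-f(q)\|\le L(q)\,\|p-q\|^{2/(d-1)}\quad\forall p\in\Omega .$$

*(R) Every prime that is ramified for $f$ is smaller than $d$.*

*In that case one can take $\Gamma=P\times B$, with $P$ a polytope and $B$ any given box containing $\Omega$.*

No uniform bound on $L(q)$ is required.

**Corollary 1** (Unrestricted degree). *A function on $\Omega$ is generated in some degree if and only if it is continuous and semialgebraic.*

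*Proof.* Condition (H) implies continuity. Conversely, a continuous semialgebraic function on $\Omega$ is Hölder continuous by the Łojasiewicz inequality, and it has finitely many ramified primes. Hence (H) and (R) hold for large $d$. ∎

For example, let $\beta>0$ be rational and $d\ge4$. The function $p^\beta$ on $[0,1]$ is generated in degree $d$ exactly when $\beta\ge2/(d-1)$ and all prime factors of the denominator of $\beta$ are smaller than $d$. Thus $p^{2/d}$ is generated in degree $d+1$ but not in degree $d$. Auxiliary variables therefore cannot in general lower the degree of a linearly constrained convex program.

The rest of this section proves necessity. The solution function is semialgebraic by the Tarski–Seidenberg theorem, and (H) and (R) pass from $\hat f$ to $T\hat f$.

### A. The metric condition

We use a decomposition that is familiar from proximity theorems [10].

**Lemma 1** (Cone decomposition). *Given a polyhedral cone $K$ and a matrix $A$, there is $C$ such that each $\zeta\in K$ can be written as $\zeta=\bar\zeta+e$ with $\bar\zeta,e\in K$, $Ae=0$ and $\|\bar\zeta\|\le C\|A\zeta\|$.*

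*Proof.* Split $K$ into finitely many polyhedral cones on which no component of $A\zeta$ changes sign. On each of them $\|A\zeta\|_1$ is linear. Write $\zeta$ as a nonnegative combination of a fixed finite set of generators of its cone. Collect the generators annihilated by $A$ in $e$ and the others in $\bar\zeta$. ∎

**Lemma 2** (Pointwise Hölder continuity). *For $d\ge3$, the function $\hat f$ in Problem 1 satisfies (H).*

*Proof.* Translate so that $q=0$, $\hat f(0)=0$ and $J(0)=0$. Then $\Gamma$ lies in a polyhedral cone $K$ and agrees with it on a ball of some radius $2\tau_0$ about the origin. Let $K_0$ consist of the vectors of $K$ with zero $p$-component.

After composing $J$ with the orthogonal projection onto the span of $\Gamma$, we may assume $\nabla^2J\succeq0$ on $\Gamma$. Put $H=\nabla^2J(0)$ and write $J=\lambda+R$, where $\lambda$ is the linear part. Convexity gives $R\ge0$ on $\Gamma$, and optimality gives $\lambda\ge0$ on $K_0$.

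Let $\zeta=(\hat f(p),p)$ with $p$ small. Lemma 1 gives $\zeta=\bar\zeta+e$ with $e\in K_0$ and $\|\bar\zeta\|\le C\|p\|$. The point $\bar\zeta$ is feasible for $p$, so $J\le J(\bar\zeta)$ on the segment $[\bar\zeta,\zeta]$. It follows that $\zeta\to0$ as $p\to0$. Otherwise, points of these segments at a fixed distance from the origin would accumulate at a second minimizer for $p=0$. Thus $\hat f$ is continuous and hence bounded, and it suffices to prove (H) for small $p$.

From $J(\zeta)\le J(\bar\zeta)$ and $\lambda(e)\ge0$ we get $R(\zeta)\le R(\bar\zeta)\le C\|p\|^2$. The polynomial $s\mapsto R(s\zeta)$ maps $[0,1]$ into $[0,R(\zeta)]$, so its coefficients are $O(\|p\|^2)$. In particular $\zeta^TH\zeta\le C\|p\|^2$, and therefore $\|H\zeta\|\le C\|p\|$.

Apply Lemma 1 again, now with $A\zeta=(p,H\zeta)$. Either $\|\zeta\|\le C\|p\|$ and we are done, or we obtain a new decomposition

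$$\zeta=\bar\zeta+te,\qquad \bar\zeta\in K,\quad\|\bar\zeta\|\le C\|p\|,\quad e\in K_0,\quad\|e\|=1,\quad He=0,$$

with $0<t\le\tau_0$. Since $He=0$,

$$\nabla J(\bar\zeta)^Te=\lambda(e)+O(\|p\|^2)\ge-C_1\|p\|^2$$

for a constant $C_1$. Hence the convex polynomial

$$\psi(\tau)=J(\bar\zeta+\tau e)-J(\bar\zeta)+C_1\|p\|^2\tau$$

is nonnegative and nondecreasing on $[0,\tau_0]$.

Optimality of $\zeta$ gives $\psi(t)\le C_1\|p\|^2t$. Uniqueness at $p=0$ and compactness give a positive lower bound for $J(\tau_0e)$ over all unit vectors $e\in K_0$, so $\psi(\tau_0)\ge c$ for small $p$. As $\psi$ has degree at most $d$,

$$c\le\psi(\tau_0)\le Ct^{-d}\max_{[0,t]}|\psi|\le Ct^{1-d}\|p\|^2 .$$

Thus $t\le C\|p\|^{2/(d-1)}$, which proves (H). ∎

### B. The arithmetic condition

The idea is that linear constraints cannot distinguish a fractional term of the solution from a positive multiple of it. The cost has to fix the coefficient of that term, and this takes a certain degree.

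**Lemma 3** (Prime obstruction). *No prime $\ell\ge d$ is ramified for the function $\hat f$ in Problem 1.*

*Proof.* Suppose that $\ell\ge d$ is ramified along $\gamma$, and let $N$ be the least common denominator of the exponents of $z(t)=\hat f(\gamma(t))$. After replacing $t$ by $t^{N/\ell}$, the series $z$ is a series in $t^{1/\ell}$ but not in $t$. Write

$$z=z_0+z_1+\dots+z_{\ell-1},$$

where $z_j$ is $t^{j/\ell}$ times an analytic function. The set $I=\{j\ge1: z_j\ne0\}$ is nonempty. For $y\in\mathbb R^I$ put

$$z(t,y)=z_0(t)+\sum_{j\in I}y_jz_j(t).$$

The slack of any constraint at $(z(t,y),\gamma(t))$ has the form $s_0(t)+\sum_{j\in I}y_js_j(t)$, where $s_j$ is $t^{j/\ell}$ times an analytic function. The nonzero terms have distinct orders in $t$, so the sign of the slack for small $t>0$ is the same for every $y>0$. Since $z(t,\mathbf 1)$ is feasible, so is $z(t,y)$ for each fixed $y>0$ and all small $t$.

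Now expand

$$J(z(t,y),\gamma(t))-J(z_0(t),\gamma(t))=\sum_\nu t^{\nu/\ell}g_\nu(y).$$

Each $g_\nu$ is a polynomial of degree at most $d$ with $g_\nu(0)=0$. Give the monomial $y^a$ the weight $\sum_j ja_j$. Then every monomial of $g_\nu$ has weight congruent to $\nu$ modulo $\ell$.

The $g_\nu$ do not all vanish, because the minimizer is unique. Let $g=g_\nu$ be the first nonzero one. Dividing by $t^{\nu/\ell}$ and letting $t\downarrow0$ shows that $g$ is convex on the open positive orthant and minimized there at $\mathbf 1$. By continuity the same holds on the closed orthant.

We claim that $\nabla g(0)\ge0$. If $y_j$ has a negative coefficient, then $\nu\equiv j\pmod\ell$. A pure power $y_j^a$ in $g$ must then have $a\equiv1\pmod\ell$, and $a\le d\le\ell$ forces $a=1$. So $g$ is unbounded below on the $j$th positive half-axis, which is impossible.

By convexity, $g\ge0$ on the orthant, and hence $g(\mathbf 1)=0$. So $g$ vanishes on the segment $[0,\mathbf 1]$ and, being a polynomial, on the line through it. For $y\ge0$ and $\tau\ge0$,

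$$0\le g(y+\tau\mathbf 1)\le\tfrac12g(2y)+\tfrac12g(2\tau\mathbf 1)=\tfrac12g(2y).$$

A polynomial that is bounded on a half-line is constant, so $\sum_{j\in I}\partial_jg\equiv0$. The monomials of $\partial_jg$ have weight congruent to $\nu-j$, and these classes are distinct for distinct $j\in I$. Therefore every $\partial_jg$ vanishes and $g=0$, a contradiction. ∎

This proof, and the continuity argument in Lemma 2, use only convexity in $z$ and the degree in $z$. Condition (R) is therefore also necessary under the weaker convexity requirement of [1].

### C. Cubic costs

The restriction $d\ge4$ in Theorem 1 cannot be removed. The following proof adapts an exchange argument from separable convex optimization [11].

**Lemma 4** (Cubic costs give Lipschitz solutions). *Every function generated in degree three is Lipschitz continuous.*

*Proof.* Since $\hat f$ is bounded, we may assume that $\Gamma$ is a polytope and, as in Lemma 2, that $\nabla^2J\succeq0$ on it. The Hessian is affine, so it is a convex combination of its values at the vertices. Hence $\nabla^2J(\zeta)=U^T\Lambda(\zeta)U$ on $\Gamma$, with $U$ fixed and $\Lambda(\zeta)$ diagonal and nonnegative.

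Let $\zeta=(\hat f(p),p)$ and $\zeta'=(\hat f(p'),p')$. The rows of $U$ and of the constraint matrix divide the space into finitely many cones of constant weak sign. Lemma 1 gives $\zeta'-\zeta=\bar\zeta+e$, with $\bar\zeta$ and $e$ in one such cone, $\|\bar\zeta\|\le C\|p'-p\|$, and $e$ having zero $p$-component. By the sign conditions, $\zeta+s\bar\zeta+te\in\Gamma$ for $s,t\in[0,1]$, and $e^T\nabla^2J\,\bar\zeta\ge0$ at these points. Integration gives

$$J(\zeta+e)+J(\zeta'-e)\le J(\zeta)+J(\zeta').$$

Uniqueness of the minimizers forces $e=0$. ∎

The function $f(p)=p_1p_2^2/(p_1^4+p_2^2)$ on $[-1,1]^2$, with $f(0)=0$, satisfies (H) and (R) for $d=3$. It is not Lipschitz, since $f(t,t^2)-f(t,0)=t/2$.

## III. GENERATING PROBLEMS FOR SEMIALGEBRAIC FUNCTIONS

We now prove sufficiency. Fix $d\ge4$ and a box $B\supseteq\Omega$. We first generate functions multiplied by a factor that vanishes to high order at their singularities. We then divide this factor out, using linear constraints to fix the value where the factor is zero.

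We use four facts from [9, Ch. 2].

- **(F1)** If $g,h$ are continuous and semialgebraic on $\Omega$ and $g$ vanishes wherever $h$ does, then $|g|^N\le C|h|$ for some $N$.
- **(F2)** A semialgebraic function of $t>0$ is $O(t^{-N})$ as $t\downarrow0$, for some $N$.
- **(F3)** A closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities.
- **(F4)** A semialgebraic function on a subset of an irreducible algebraic set $W$ is continuous after a proper algebraic subset of $W$ is removed.

### A. Building programs from blocks

In this section a *program* consists of a polytope $P$ and a polynomial $J$ of degree at most $d$, convex on $P\times B$, such that $J(\cdot,p)$ has a unique minimizer $z^*(p)$ over $P$ for each $p\in\Omega$.

Let $\mathcal G$ be the set of all functions $\lambda^Tz^*$ on $\Omega$, where $\lambda$ is a constant vector. Let $\mathcal S\subseteq\mathcal G$ contain those for which the program can be chosen so that

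- $J(\cdot,p)$ is strictly convex on $P$ for each $p\in B$, and
- $J-c(\lambda^Tz)^2$ is convex on $P\times B$ for some $c>0$.

Adding programs with disjoint variables shows that $\mathcal G$ and $\mathcal S$ are vector spaces. Constants belong to $\mathcal S$. So do the coordinates $p_i$, by the cost $(z-p_i)^2+p_i^2$.

Elements of $\mathcal S$ are semialgebraic and Lipschitz. Indeed, for $z=z^*(p)$ and $z'=z^*(p')$, convexity and optimality give

$$c\,(\lambda^T(z'-z))^2\le J(z',p')-J(z,p)-\nabla_pJ(z,p)^T(p'-p)\le C\|p'-p\|^2,$$

where the last step uses $J(z',p')\le J(z,p')$.

We write $G''$ for the second derivative of $G$ in a direction whose components are marked by dots. For $D=(bu-a)^2$,

$$D''=2(b\dot u+u\dot b-\dot a)^2+4(bu-a)\dot b\dot u .$$

If $|u|\le M$ and $|a|\le Mb$, then $|bu-a|\le2Mb$, and Young's inequality gives

$$D''\ge b^2\dot u^2-C(\dot a^2+\dot b^2), \tag{3a}$$

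$$D''\ge\dot a^2-C(b^2\dot u^2+\dot b^2). \tag{3b}$$

A *block* has inputs $x=(b,a)$, with $b$ scalar, and variables $(u,w)$, where $w$ may be absent. It consists of a polytope $Q$ in $(u,w,x)$-space and a polynomial $G$ of degree at most $d$. We require that $b\ge0$, $G\ge0$ and

$$G''\ge c\,b^2\|\dot u\|^2-C\|\dot x\|^2 \tag{4}$$

on $Q$, and that $G$ be strictly convex on every slice $Q_x$ obtained by fixing $x$.

Attaching a block to a program can displace the variables that serve as its inputs. The next result bounds this displacement.

**Lemma 5** (Attaching a block). *Let $x^\circ$ have components in $\mathcal S$. Suppose that the slices $Q_{x^\circ(p)}$ are nonempty, and let $\mu(p)$ be the minimum of $G$ on them. For each $\eta>0$ there is a function $x=(b,a)$ with components in $\mathcal S$ such that*

$$\|x-x^\circ\|^2\le\eta\mu\quad\text{on }\Omega .$$

*Moreover, the minimizer $(u,w)$ of $G$ on $Q_{x(p)}$ has components in $\mathcal G$, and $bu$ has components in $\mathcal S$.*

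*Proof.* Choose a program with $x^\circ=Xz^*$ for a matrix $X$, with $J(\cdot,p)$ strictly convex, and with $J-c_0\|Xz\|^2$ convex for some $c_0>0$.

Let $M$ bound $|u|$ on $Q$. Introduce variables $v$ with $|v|\le Mb\mathbf 1$ and put $\hat G=G+\kappa\|bu-v\|^2$. For small $\kappa>0$, (3b) and (4) give

$$\hat G''\ge\kappa\|\dot v\|^2-C\|\dot x\|^2 .$$

For fixed $x$, the function $\hat G$ is strictly convex in $(u,w,v)$.

Substitute $x=Xz$, impose all the linear constraints, and use the cost

$$J+\epsilon\hat G=\tfrac12J+\tfrac12\big(J-c_0\|x\|^2\big)+\big(\tfrac12c_0\|x\|^2+\epsilon\hat G\big).$$

For small $\epsilon>0$ the last bracket has second derivative at least $c(\|\dot x\|^2+\|\dot v\|^2)$. So the cost is jointly convex. For fixed $p$ it is strictly convex, by the term $\frac12J$ on segments where $z$ varies and by $\hat G$ on the others. Hence the optimal $x$ and $v$ have components in $\mathcal S$.

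At the optimum, $(u,w)$ minimizes $G$ on $Q_x$ and $v=bu$. Comparison with the best feasible point having $z=z^*(p)$ gives

$$c_0\|x-x^\circ\|^2\le J(z,p)-J(z^*(p),p)\le\epsilon\mu(p).$$

It remains to take $\epsilon\le c_0\eta$. ∎

When $\mu=0$ the inputs are not displaced, and the block computes exactly. Below, an *algebraic series* is a convergent real power series at the origin that is algebraic over the polynomials.

**Lemma 6** (Exact operations).

*(i) $\mathcal S$ is closed under products and absolute values, and hence under maxima and minima.*

*(ii) For each algebraic series $\Phi$ there is $\delta>0$ with the following property. If $b$ and the components of $a$ lie in $\mathcal S$ and $|a|\le\delta b\mathbf 1$, then $b^2\Phi(a/b)\in\mathcal S$. The value is taken to be zero where $b=0$.*

*Proof.* For (i), take $b=1$ and use, on sufficiently large boxes, the blocks

$$(u-a_1a_2)^2\qquad\text{and}\qquad(u_1-u_2-a)^2+u_1u_2\ \text{ with }u_1,u_2\ge0 .$$

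Both satisfy (4) and have $\mu=0$. Their minimizers satisfy $u=a_1a_2$ and $u_1+u_2=|a|$, respectively.

For (ii) we may assume $\Phi(0)=0$. The Artin–Mazur theorem [12], [13] states that $\Phi(\xi)$ is a component of the implicit function $y(\xi)$, $y(0)=0$, of a polynomial system whose Jacobian in $y$ is invertible at the origin.

Solve this system for its terms that are linear in $y$. Let $\omega(\xi)$ list the nonconstant monomials in $(\xi,y(\xi))$ up to the degree of the system. Each such monomial of degree at least two is a product of two entries of $\omega$. Therefore

$$\omega=A\xi+q(\omega),\qquad\omega(0)=0,$$

for a matrix $A$ and a vector $q$ of quadratic forms.

Consider $G=\|E\|^2$ with $E=bu-bAa-q(u)$, on the polytope

$$0\le b\le b_{\max},\qquad|u|\le\rho b\mathbf 1,\qquad|a|\le\delta b\mathbf 1,$$

where $\delta\le\rho\le1$ and $b_{\max}$ bounds the given function $b$. For small $\rho$, the matrix $\partial_uE=bI-q'(u)$ has all singular values at least $b/2$. Also $\|E\|\le C\rho b^2$ and $\|E''\|\le C(\|\dot u\|^2+\|\dot x\|^2)$, with constants depending only on $A$ and $q$. So for $\rho$ small enough, depending only on $\Phi$,

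$$G''=2\|E'\|^2+2E^TE''\ge\tfrac18b^2\|\dot u\|^2-C\|\dot x\|^2 .$$

The slice with $b=0$ is a point, so this is a block.

Choose $\delta$ so that $|\omega(\xi)|\le\rho\mathbf 1$ for $|\xi|\le\delta\mathbf 1$. Then $u=b\,\omega(a/b)$ is feasible and gives $E=0$. Lemma 5 shows that $b^2\omega(a/b)$ has components in $\mathcal S$. ∎

The next block is the only one whose degree can exceed four. It supplies both the Hölder exponent in (H) and the primes in (R).

**Lemma 7** (Approximate roots). *Let $2\le k\le d-1$.*

*(i) If $a^\circ,b^\circ\in\mathcal S$ satisfy $0\le b^\circ\le\frac14$ and $0\le a^\circ\le(b^\circ)^{k+1}$, then some $w\in\mathcal G$ vanishes where $a^\circ=0$ and satisfies $w\ge\big((a^\circ)^2/b^\circ\big)^{1/k}$ elsewhere.*

*(ii) For each $\nu>0$ there is $y_0>0$ such that, for every $y\in\mathcal S$ with $0\le y\le y_0$, some $e\in\mathcal S$ satisfies*

$$|e-y^{k+2+1/k}|\le\nu\,y^{k+2+1/k}.$$

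*Proof.* On the polytope given by $a,u,w\in[0,b]$ and $b\le1$, let

$$G=7(bu-a)^2+u^2(b-w)^2+w^{k+1}.$$

With $s=b-w\in[0,b]$ we have

$$(u^2s^2)''=2(u\dot s+2s\dot u)^2-6s^2\dot u^2\ge-6b^2\dot u^2 .$$

By (3a), the first two terms of $G$ together satisfy (4). The third is strictly convex in $w$, and the slice with $b=0$ is a point. So $G$ is a block.

Let $a^\circ,b^\circ$ be as in (i). Setting $u=w=0$ shows $\mu\le7(a^\circ)^2$. For any $\eta\in(0,\frac14]$, Lemma 5 therefore gives displaced inputs $a,b\in\mathcal S$ with

$$|a-a^\circ|\le\eta a^\circ,\qquad|b-b^\circ|\le\eta a^\circ\le\eta b^\circ . \tag{5}$$

Where $a^\circ=0$, we have $a=u=w=0$. Elsewhere $0<a\le b^2$. There we substitute $u=av/b$ and $w=b\theta$, so that

$$G=a^2\big[7(v-1)^2+v^2(1-\theta)^2\big]+b^{k+1}\theta^{k+1}.$$

All $(v,\theta)\in[0,1]^2$ are feasible. At the optimum,

$$v=\frac7{7+(1-\theta)^2}\in\big[\tfrac78,1\big].$$

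The derivative in $\theta$ is negative at $\theta=0$ and positive at $\theta=1$, so it vanishes at the optimum. This gives

$$\theta=\tau\Big(\frac{2v^2(1-\theta)}{k+1}\Big)^{1/k},\qquad\tau:=\Big(\frac{a^2}{b^{k+1}}\Big)^{1/k}. \tag{6}$$

By (5), $\tau$ is bounded. Considering the cases $\theta\le\frac12$ and $\theta>\frac12$ in (6) yields $\theta\ge c\tau$. Hence $w\ge c(a^2/b)^{1/k}$, and (i) follows from (5) after scaling $w$.

For (ii), take $b^\circ=y$ and $a^\circ=y^{k+1}$. The function $8bu-7a$ belongs to $\mathcal S$. It vanishes where $y=0$, and elsewhere

$$8bu-7a=a\,v\,\theta\,(2-\theta).$$

By (5) and (6), its ratio to $y^{k+2+1/k}$ tends uniformly to a positive constant depending only on $k$ as $\eta,y_0\to0$. Dividing by this constant gives $e$. ∎

### B. Division and exact roots

For an algebraic set $V\subseteq\mathbb R^m$, choose generators $g_i$ of its vanishing ideal and put $\sigma_V=\sum_i|g_i|$. We scale them so that $\sigma_V\le\frac14$ on $\Omega$, which lets us absorb constants into powers of $\sigma_V$. By Lemma 6, $\sigma_V\in\mathcal S$.

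Let $\mathcal S_V$ be the set of functions $h$ on $\Omega\setminus V$ such that $\sigma_V^Nh$, extended by zero, belongs to $\mathcal S$ for some $N\ge1$. For a function on a larger domain, membership in $\mathcal S_V$ refers to its restriction. The set $\mathcal S_V$ is an algebra that contains $\mathcal S$ and is closed under maxima and minima. Its elements are semialgebraic and locally Lipschitz.

**Lemma 8** (Operations away from an algebraic set).

*(i) If $\Phi$ is an algebraic series and $\xi$ has components in $\mathcal S_V$ with $|\xi|\le\delta\mathbf 1$, for $\delta$ as in Lemma 6, then $\Phi(\xi)\in\mathcal S_V$.*

*(ii) If $h\in\mathcal S_V$ has no zeros, then $1/h\in\mathcal S_V$. In particular, $\mathcal S_Z\subseteq\mathcal S_V$ for algebraic $Z\subseteq V$.*

*(iii) If $h\in\mathcal S_V$ is positive and all prime factors of $k$ are smaller than $d$, then $h^{1/k}\in\mathcal S_V$.*

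*Proof.* Write $\sigma=\sigma_V$. For (i), apply Lemma 6(ii) with $b=\sigma^N$ and $a=\sigma^N\xi$ for large $N$.

For (ii), let $g=\sigma^Nh\in\mathcal S$. By (F1), $\sigma^{N'}\le\delta g^2$ for large $N'$. Lemma 6(ii) with $\Phi(\xi)=\xi^3$, $b=g^2$ and $a=\sigma^{N'}$ gives $\sigma^{3N'}/g^2\in\mathcal S$. Hence $1/h=\sigma^Ng/g^2\in\mathcal S_V$. The inclusion follows by taking $h=\sigma_Z$.

For (iii), by iteration it suffices to treat $2\le k\le d-1$. Apply Lemma 7(ii) to $y=\epsilon\sigma^{kN}h\in\mathcal S$, with $N$ large and $\epsilon>0$ small. By (ii),

$$\xi=e^k/y^{(k+1)^2}-1\in\mathcal S_V,$$

and $\xi$ is uniformly small if $\nu$ is small. By (i) and (ii),

$$y^{1/k}=e\,(1+\xi)^{-1/k}/y^{k+2}\in\mathcal S_V .$$

Dividing by $\epsilon^{1/k}\sigma^N$ gives the claim. ∎

**Lemma 9** (Removing the vanishing factor). *Let $h:\Omega\to\mathbb R$ belong to $\mathcal S_V$. If $|h|\le r$ for some $r\in\mathcal G$ that vanishes on $V\cap\Omega$, then $h\in\mathcal G$.*

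*Proof.* Choose $N$ so that $b=\sigma_V^N$ and $a=bh$ lie in $\mathcal S$, and choose $M>\max r$. Take a program for $r$ and, in separate variables, one that exhibits $a,b\in\mathcal S$. Regard $r,a,b$ as linear forms in their variables. Add a variable $u$, the constraints

$$|u|\le r,\qquad|u|\le M,\qquad|a|\le Mb,$$

and the cost term $\epsilon(bu-a)^2$. By (3a), the total cost is convex for small $\epsilon>0$.

The total cost is at least the sum of the two original optimal values. Their minimizers together with $u=h(p)$ are feasible and attain this bound. So every minimizer solves both original programs and satisfies $bu=a$. This forces $u=h(p)$ off $V$. On $V$, the constraint $|u|\le r$ forces $u=0=h(p)$. ∎

### C. Matching a function along an algebraic set

From now on $f$ is scalar, semialgebraic, and satisfies (H) and (R). Put $\alpha=2/(d-1)$, and let $L(q)$ be the least constant in (H). The function $L$ is semialgebraic.

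We use two classical theorems.

*Resolution of singularities* [14]. Let $W$ be an irreducible algebraic set, and let $g$ be a polynomial that vanishes on its singular locus but not on all of $W$. There is a proper birational morphism $\pi:Y\to W$ of varieties over $\mathbb R$, with $Y$ nonsingular, that is an isomorphism over $\{g\ne0\}$. At each real point of $Y$ there are regular local coordinates $x_i$ in which $g\circ\pi$ is a monomial times a unit. These coordinates are rational functions on $W$.

*The Abhyankar–Jung theorem* [15]. Suppose a monic polynomial has convergent power series in $x$ as coefficients, and its discriminant is a monomial times a unit. Then its roots are convergent complex power series in $x^{1/k}$ for some $k$.

Testing such normal forms along arcs follows the treatment of arc-analytic functions in [16], [17].

**Lemma 10** (Generic matching). *For every nonempty algebraic set $V$ there are an algebraic set $Z\subsetneq V$, a function $\varphi\in\mathcal S_Z$ and $N\ge1$ such that*

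$$|f-\varphi|\le\sigma_V^{\alpha}\,\sigma_Z^{-N}\quad\text{on }\Omega\setminus Z. \tag{7}$$

*Proof.* Let $W$ be an irreducible component of $V$, and put $X=W\cap\Omega$ and $\sigma=\sigma_V$.

*Step 1: local form.* Multiply $y$ by those $\Pi_i(p,y)$ that do not vanish identically on $W\times\mathbb R$. The product has $f(p)$ as a root for every $p\in X$. Take its square-free part over the function field of $W$ and clear denominators. This gives a polynomial $h\not\equiv0$ on $W$ and a polynomial $\Pi(p,y)$, monic in $y$ with discriminant not identically zero on $W$, such that $\Pi(p,h(p)f(p))=0$ on $X$ outside a proper algebraic subset of $W$.

Choose a polynomial $g\not\equiv0$ on $W$ with the following properties.

- It is a multiple of $h$, of the discriminant, and of all polynomials in a description of $\Omega$ that do not vanish identically on $W$.
- It vanishes on the exceptional subset above, on the singular locus of $W$, and on the other components of $V$.
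- The function $L$ is continuous on $X\cap\{g\ne0\}$. This is possible by (F4).

Resolve $g$, and consider a small coordinate cube centered at a real point of $\pi^{-1}(X)$. Each factor of $g$ is a monomial times a unit there. Let $O$ be an open orthant of the cube, which after sign changes is $\{0<x<\rho\mathbf 1\}$. The set $\pi(O)$ is open in $W$. The polynomials describing $\Omega$ have constant sign on it, so it is either contained in $X$ or disjoint from $X$. We keep only orthants of the first kind.

For small $\rho$, the Abhyankar–Jung theorem expresses the roots of $\Pi$ on $O$ as power series in $x^{1/k}$. These roots are distinct on the connected set $O$. Hence the continuous real function $hf$ equals one of them:

$$(hf)\circ\pi=\Phi_O(x^{1/k})=\sum_\beta c_\beta x^\beta, \tag{8}$$

where $\Phi_O$ is an algebraic series. If $W$ is a point, there are no coordinates and $\Phi_O$ is a constant.

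Suppose that $c_\beta\ne0$ and that a prime $\ell\ge d$ divides the denominator of $\beta_i$. Consider the weight vector $w=\mathbf 1$, and the one obtained from it by raising $w_i$ to $2$. For at least one of them, $\ell$ divides the denominator of $w^T\beta$.

Along the arc given by $x_j=\lambda_jt^{w_j}$ with $\lambda>0$, the coefficient of $t^{w^T\beta}$ in (8) is a nonzero polynomial in $\lambda^{1/k}$. It is therefore nonzero for some $\lambda$. Since $h$ is analytic along the arc, $\ell$ is ramified for $f$, contrary to (R). So we can choose $k$ in (8) with all prime factors smaller than $d$.

Shrink each cube so that Lemma 8(i) applies to each of its series $\Phi_O$ on $[0,\rho^{1/k}]^{\dim W}$. By properness, finitely many cubes cover the real points of $\pi^{-1}(X)$.

*Step 2: patching.* Write each coordinate of these cubes as $x_i=a_i/b_i$, with polynomials $a_i,b_i\not\equiv0$ on $W$. Let $Z$ be the union of the other components of $V$ with the zeros in $W$ of $g$ and of all $a_i,b_i$. Then $Z\subsetneq V$. The sets $\pi(O)$ cover $X\setminus Z$, which is therefore open in $V$.

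The functions

$$\tilde x_i=\min\Big\{\rho,\ \frac{|a_i|+\sigma}{|b_i|+\sigma}\Big\}$$

are positive on $\Omega\setminus Z$. By Lemma 8,

$$\varphi_O=\frac{h}{h^2+\sigma}\,\Phi_O(\tilde x^{1/k})$$

belongs to $\mathcal S_Z$, and it equals $f$ on $\pi(O)\setminus Z$.

By (F3), the closed set $W\setminus\pi(O)$ is the zero set of a function of the form $\chi_O=\min_j\sum_i\max\{0,-g_{ij}\}$, with polynomials $g_{ij}$. Hence

$$\varphi=\frac{\sum_O\chi_O\varphi_O}{\sigma+\sum_O\chi_O}$$

has a positive denominator on $\Omega\setminus Z$, belongs to $\mathcal S_Z$, and equals $f$ on $X\setminus Z$.

*Step 3: the estimate.* Let $q_0\in X\setminus Z$. This is a nonsingular point of $V$, so $\operatorname{dist}(p,V)\le C\sigma(p)$ near $q_0$ by the implicit function theorem. For $p\in\Omega$ near $q_0$, a nearest point $q\in V$ lies in $X\setminus Z$, and

$$|f(p)-\varphi(p)|\le L(q)\|p-q\|^\alpha+C\|p-q\|\le C\sigma(p)^\alpha .$$

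Thus $|f-\varphi|/\sigma^\alpha$, set to zero on $V$, is locally bounded on $\Omega\setminus Z$. Its supremum over the compact set $\Omega\cap\{\sigma_Z\ge t\}$, taken as zero if that set is empty, is a finite, nonincreasing, semialgebraic function of $t>0$. Now (F2) gives (7). ∎

### D. Completing the construction

*Proof of Theorem 1.* Necessity was shown in Lemmas 2 and 3. For sufficiency we treat each component separately and add the resulting programs, so let $f$ be scalar. We prove the following claim for every algebraic set $V$.

> There are $g,r\in\mathcal G$, both belonging to $\mathcal S_V$, such that $|f-g|\le r$ on $\Omega$ and $r=0$ on $V\cap\Omega$.

The case $V=\mathbb R^m$ gives $f\in\mathcal G$, as required.

For $V=\emptyset$, take $g=0$ and $r=\max|f|$. Strictly descending chains of algebraic sets are finite, so for nonempty $V$ we may assume the claim for all its proper algebraic subsets. Take $Z,\varphi,N$ from Lemma 10, and let $g_0,r_0$ satisfy the claim for $Z$.

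Set $g=g_0$ on $Z\cap\Omega$ and

$$g=\max\{g_0-r_0,\ \min\{\varphi,\ g_0+r_0\}\}\quad\text{on }\Omega\setminus Z .$$

Then $g\in\mathcal S_Z$ and $|g-g_0|\le r_0$, so $g\in\mathcal G$ by Lemma 9. Since $f$ lies between $g_0-r_0$ and $g_0+r_0$, we have $g=f$ on $Z\cap\Omega$ and

$$|f-g|\le\min\{2r_0,\ \sigma_V^\alpha\sigma_Z^{-N}\}\quad\text{on }\Omega\setminus Z. \tag{9}$$

Put $k=d-1$, $b=\sigma_Z^{kN}$ and $a=\min\{\sigma_V,b^{k+1}\}$. Both $a$ and $b$ lie in $\mathcal S$, and $a$ vanishes exactly on $V\cap\Omega$. Define $r_1=r_2=0$ on $V\cap\Omega$, and elsewhere

$$r_1=(a^2/b)^{1/k},\qquad r_2=2r_0\,a/b^{k+1}.$$

By Lemma 8, $r_1\in\mathcal S_V$. By Lemma 7(i), it is bounded above by an element of $\mathcal G$ that vanishes on $V\cap\Omega$. So $r_1\in\mathcal G$ by Lemma 9. Likewise $r_2\in\mathcal S_Z$ and $0\le r_2\le2r_0$, so $r_2\in\mathcal G$.

At points of $\Omega\setminus Z$ where $\sigma_V\le b^{k+1}$, we have $r_1=\sigma_V^\alpha\sigma_Z^{-N}$. At the others, $r_2=2r_0$. By (9), $r=r_1+r_2$ bounds $|f-g|$. Finally $g,r\in\mathcal S_V$ by Lemma 8(ii), which proves the claim. ∎

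## IV. QUARTIC MODELS FOR HYBRID SYSTEMS

Consider a discrete-time system $x^+=f(x,u)$ with state $x$, input $u$ and $p=(x,u)\in\Omega$. By Corollary 1, the dynamics have a model of the form in Problem 1 exactly when $f$ is continuous and semialgebraic. For many familiar nonlinearities degree four is enough.

**Corollary 2** (Quartic generating problems). *The following functions on a compact semialgebraic set are generated in degree four, with constraints on $z$ that do not depend on the parameter:*

*(i) continuous functions that are polynomial, of any degree, on each of finitely many semialgebraic regions;*

*(ii) Lipschitz functions given on each of finitely many semialgebraic regions by arithmetic operations and real square and cube roots;*

*(iii) the ordered eigenvalues of a real symmetric matrix of any fixed size, and its projection onto the positive semidefinite cone.*

*Proof.* All these functions are semialgebraic. In case (i), every $p$ close to $q$ lies in a region whose closure contains $q$. By continuity, one polynomial gives both $f(p)$ and $f(q)$, so (H) holds. The functions in (ii) and (iii) are Lipschitz.

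To check (R), note that an arc stays in a single region for small $t>0$. In case (i), the exponents in (2) are therefore integers. In case (ii), their denominators have the form $2^i3^j$, because the real Puiseux series with such denominators form a field closed under real square and cube roots. In case (iii), Rellich's theorem [18, Sec. II.6] states that an analytic one-parameter family of symmetric matrices has analytic eigenvalues and eigenprojections. The order and signs of these eigenvalues are constant for small $t>0$, so again only integer exponents occur. ∎

Write the polytope of a generating problem as $P=\{z:Fz\le h\}$. Its constraints are linear and its cost is convex on $P$, so the KKT conditions are necessary and sufficient. The dynamics on $\Omega$ are therefore equivalent to

$$x^+=Tz, \tag{10a}$$

$$0=\nabla_zJ(z,x,u)+F^T\lambda, \tag{10b}$$

$$0\le h-Fz\ \perp\ \lambda\ge0. \tag{10c}$$

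This is the structure obtained for PWA systems in [1], with the affine gradient replaced by a polynomial map that is monotone on $P$. For the systems in Corollary 2 this map is at most cubic. Curved switching surfaces need neither binary variables nor nonlinear inequalities.

A finite-horizon optimal control problem whose state–input pairs are confined to $\Omega$ thus becomes a bilevel program. Its lower-level problems are smooth and convex, have a fixed feasible polytope, and have unique solutions. The upper-level problem remains nonconvex in general.

## V. CONCLUSION AND OUTLOOK

On compact semialgebraic parameter sets, linear constraints and polynomial costs that are convex on the constraint set generate exactly the continuous semialgebraic functions. From degree four on, the degree that a function needs is determined by its pointwise Hölder exponent and its largest ramified prime.

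We have not characterized the functions generated by cubic costs, for which Lemmas 3 and 4 give necessary conditions. Nor have we treated costs that are required to be convex on the whole space. The construction also gives no useful bound on the number of variables or constraints. Such bounds are the natural next step toward using (10) in predictive control.
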